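# Measure for Measure: What the Training Loss of a Minimal Iterative Policy Can Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

Pan et al. (2025) found that a minimal iterative policy (MIP), trained by regression and by denoising at one noise level, performs about as well as a flow policy. They attributed this to *manifold adherence*. We determine how much adherence such supervision guarantees in the worst case. Let the expert's actions have bounded, nonvanishing density on a connected $k$-dimensional $C^\beta$ manifold in $\mathbb R^d$, with $d\ge 2k+2$. Suppose regression and denoising at $N$ Gaussian noise levels are learned to excess loss $\varepsilon^2$. For fixed $N$ and $\varepsilon\to0$, the smallest off-manifold error that any inference rule can guarantee is, up to constants,
$$\big(\log(1/\varepsilon)\big)^{-(\beta+\beta^2+\dots+\beta^N)}.$$
The lower bound allows unlimited network evaluations and adaptively chosen levels. The optimal Wasserstein error is the $\beta$-th root of this rate. Under bounded curvature, MIP's supervision therefore certifies only $\log^{-2}(1/\varepsilon)$. On uniformly analytic manifolds, with its level tuned, it certifies a power of $\varepsilon$. Finally, under bounded curvature, a simple extension of MIP with inference-time noise beats the best $N$-level guarantee in $N+2$ denoising steps.

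## 1 Introduction

Pan et al. (2025) separate a generative control policy into three components: distributional learning (C1), stochasticity injection (C2), and supervised iterative computation (C3). MIP keeps only C2 and C3. It makes a regression prediction and denoises it once, and it matches flow policies on their benchmarks. Their proposed explanation is that MIP and flows keep their predictions near the manifold of expert actions. They also suggest that the training noise matters because it covers the inputs that the second step sees at inference.

This leaves a quantitative question.

> How much manifold adherence does a small training loss at one noise level guarantee, and what does each further level add?

**Coverage competes with resolution.** A denoising loss constrains a network only where noised actions fall. A high noise level covers a poor initial guess but blurs the manifold. A low level resolves the manifold but says nothing about inputs far from it. We show that when the loss is the only guarantee, inference-time computation cannot remove this conflict.

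### 1.1 Contributions

Write $\lambda=\log(1/\varepsilon)$. All results concern Gaussian noise, small excess loss $\varepsilon^2$, and the experts of Definition 2.1. Lower bounds require $d\ge2k+2$.

**Contribution 1 (The value of a noise level, Section 3).** For fixed $N$, the minimax off-manifold error is of order $\lambda^{-(\beta+\dots+\beta^N)}$. The hard experts are strands of a rope twisted at $N+1$ scales, and each noise level reveals the twist at only one scale.

**Contribution 2 (Dropping C1 saves at most one level, Section 3.3).** For fixed $N$, the minimax Wasserstein error is of order $\lambda^{-(1+\beta+\dots+\beta^{N-1})}$. Hence $N+1$ levels determine the distribution more precisely than $N$ levels locate one valid action.

**Contribution 3 (Where MIP is minimal, Section 4).** On uniformly analytic manifolds, one suitably chosen level determines the support to within $\varepsilon^c$. Regression alone leaves a constant error.

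**Contribution 4 (A nearly optimal iteration, Section 5).** Under bounded curvature, we denoise repeatedly with fresh noise, roughly squaring the level each time. This is optimal up to two steps, with constants independent of $d$.

**Takeaway.** At any finite smoothness, no fixed number of levels makes the adherence guarantee polynomial in the loss. A polynomial guarantee for MIP must use more about the expert, such as analyticity, or more about the network than its loss.

## 2 Preliminaries

Fix an observation. Let $\rho$ be the law of the expert action $a\in\mathbb R^d$, and let $M$ be its support. We write $B(x,r)$ for an open ball, $d_H$ for Hausdorff distance, and $W_1$ for Wasserstein distance.

**Denoisers.** Let $y=a+\sigma z$ with $z\sim\mathrm N(0,I)$. Let $p_\sigma$ be the density of $y$, and let $D_\sigma(y)=\mathbb E[a\mid y]$. Differentiating under the integral gives
$$D_\sigma(y)=y+\sigma^2\nabla\log p_\sigma(y),\qquad \nabla D_\sigma(y)=\sigma^{-2}\operatorname{Cov}(a\mid y).\tag{2.1}$$
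A network $\hat D_\sigma$ is *$\varepsilon$-accurate* if its excess squared loss satisfies
$$\mathbb E|\hat D_\sigma(y)-D_\sigma(y)|^2\le\varepsilon^2.$$
A regression output $\hat a_0$ is $\varepsilon$-accurate if $|\hat a_0-\mathbb Ea|\le\varepsilon$. If the total excess loss averaged over observations is at most $\varepsilon^3$, these conditions hold for all but an $\varepsilon$ fraction of observations, by Markov's inequality.

**$N$-level procedures.** Such a procedure receives $\hat a_0$ and chooses $N$ levels, possibly at random and adaptively. At each level it receives the *entire function* $\hat D_\sigma$. It then outputs an action $\hat a$ or a distribution $\hat\rho$. It may know $\varepsilon$ and the class of experts, and its computation is unrestricted.

The interpolant $ta+(1-t)z$ corresponds to $\sigma=(1-t)/t$. Thus MIP, which uses $t_\star=0.9$, is a one-level procedure with $\sigma=1/9$. A flow solver that visits $N$ times in $(0,1)$ is an $N$-level procedure.

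**Definition 2.1 (Experts).** Let $\beta\ge1$ and $L\ge1$. The class $\mathcal P_\beta=\mathcal P_\beta(k,d,L)$ consists of the laws $\rho$ with connected support $M\subset\{|x|\le L\}$ such that, at every $x\in M$:

1. $r^k/L\le\rho(B(x,r))\le Lr^k$ for $0<r\le1$.
2. Inside $B(x,1/L)$, the set $M$ equals $x+\operatorname{graph}(g)$. Here $g:T\to T^\perp$ for a $k$-dimensional subspace $T$, with $g(0)=0$ and $\|g\|_{C^\beta}\le L$.

With $m=\lceil\beta\rceil-1$, the last bound means that derivatives of order at most $m$ have operator norm at most $L$, and that the $m$-th is $(\beta-m)$-Hölder with constant $L$. The case $\beta=2$ is bounded curvature.

**Minimax errors.** Let $\mathrm{Adh}_N(\varepsilon)$ be the infimum of those $\delta$ for which some $N$-level procedure achieves $\operatorname{dist}(\hat a,M)\le\delta$ with probability at least $1/2$. This must hold for every $\rho\in\mathcal P_\beta$ and all $\varepsilon$-accurate $\hat a_0$ and $(\hat D_\sigma)_{\sigma>0}$. Define $\mathrm{Wass}_N(\varepsilon)$ in the same way using $W_1(\hat\rho,\rho)$.

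**Conventions.** Put $E_N=1+\beta+\dots+\beta^{N-1}$. Positive constants $c,C,c_0,\dots$ may depend on $\beta,k,d,L$, but not on $N$ or $\varepsilon$. We always take $\varepsilon$ below a threshold depending on the same parameters.

## 3 Inference cannot replace supervised noise levels

### 3.1 Each level raises the precision to the power $\beta$

**Theorem 1.** *Fix $\beta\ge1$, $k\ge1$, $d\ge2k+2$, and $L\ge L_0(\beta,k)$. For each fixed $N\ge1$, as $\varepsilon\to0$,*
$$\mathrm{Adh}_N(\varepsilon)\asymp\lambda^{-\beta E_N},\qquad \mathrm{Wass}_N(\varepsilon)\asymp\lambda^{-E_N}.$$

Appendices A and B state and prove versions that track the dependence on $N$. They also give the number of levels needed for a prescribed tolerance.

**Corollary 3.1.** *Take the class of Theorem 1, and let $\varepsilon^{c_0}\le\delta\le1/\lambda$. The least $N\ge1$ with $\mathrm{Adh}_N(\varepsilon)\le\delta$ is*
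$$\log_\beta\frac{\log(1/\delta)}{\log\lambda}+O(1)\quad\text{if }\beta>1,\qquad\quad \Theta\Big(\frac{\log(1/\delta)}{\log\lambda}\Big)\quad\text{if }\beta=1.$$

**Why the lower bound holds.** Picture a rope with $K$ helical strands, one of which is the expert's support. At high noise the strands have almost identical denoisers. At low noise their noised samples almost never overlap, so the denoiser of the whole rope is accurate for each strand. Only an intermediate range of levels is forced to identify the strand.

A twist of wavelength $w$ can have radius about $w^\beta$. The informative range is then roughly $w^\beta/\sqrt\lambda\le\sigma\le w\sqrt\lambda$. We make each strand a finer rope and repeat, keeping these ranges disjoint. With $N+1$ scales, any $N$ levels miss one.

### 3.2 The ablations of MIP have different guarantees

Pan et al. also study straight flow (SF), which has only C2, and residual regression (RR), which has only C3. Each of their loss terms takes an input that is either independent of $a$ given the observation, or equal to $t_\star a$. So, like regression, each has an exact minimizer that depends on $\rho$ only through $\mathbb Ea$.

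Now consider the uniform laws on $K$ concentric circles of radii $1+i/K$, $0\le i<K$, multiplied by a fixed torus if $k>1$. They share a mean, and no action is within $1/(3K)$ of two of them. These methods therefore have constant worst-case error. For $\beta=2$ we obtain:

| Supervision | Best guaranteed off-manifold error |
|---|---|
| Regression, SF, RR | $\Theta(1)$ |
| MIP, with the best $t_\star$ and inference rule | $\Theta(\lambda^{-2})$ |
| Two noise levels | $\Theta(\lambda^{-6})$ |
| Three noise levels | $\Theta(\lambda^{-14})$ |
| $\log_2(\lambda/\log\lambda)+O(1)$ levels | at most $\varepsilon^{c_0}$ |

In particular, certifying a small tolerance $\delta$ from MIP's loss requires $\varepsilon\le\exp(-c/\sqrt\delta)$.

The same ordering appears in the off-manifold $L_2$ errors that Pan et al. report on the original Tool-Hang data. These are $0.057$ to $0.061$ for regression, SF and RR, $0.043$ for MIP, and $0.032$ for flow. A worst-case theorem does not predict these values.

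### 3.3 Distributional learning costs at most one more level

For $\beta>1$, Theorem 1 confirms that adherence is easier than distributional learning, since $\mathrm{Adh}_N\asymp\mathrm{Wass}_N^\beta$. Counted in levels, however, the saving is small. As $E_{N+1}=1+\beta E_N$, for fixed $N$ we have
$$\mathrm{Wass}_{N+1}\asymp\mathrm{Adh}_N/\lambda.$$
This compares the supervision that the two tasks need, not their computational cost.

## 4 One level is enough on analytic manifolds

Let $\mathcal P_{\rm an}\subset\mathcal P_2$ consist of the experts whose charts also satisfy $\|\nabla^ig(u)\|\le L^i\,i!$ for all $i\ge1$ and $|u|\le1/L$.

**Theorem 2.** *There is a procedure that, given an $\varepsilon$-accurate denoiser at the single level $\sigma=8L/\sqrt\lambda$, returns an action within $\varepsilon^c$ of $M$ for every $\rho\in\mathcal P_{\rm an}$.*

The circles of Section 3.2 lie in $\mathcal P_{\rm an}$ when $L$ is large and $d\ge 2k$. For this class, MIP's single level is then both necessary and sufficient for polynomial adherence. The procedure, given in Appendix C, searches over experts and is not MIP's inference rule.

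## 5 Squaring the noise level is optimal up to two steps

The upper bound in Theorem 1 also uses a search. Under bounded curvature, one network call per level does almost as well. Starting from the regression output, set
$$\hat a_j=\hat D_{\sigma_j}(\hat a_{j-1}+\sigma_jz_j),\qquad z_j\sim\mathrm N(0,I)\text{ independent}.\tag{5.1}$$

**Theorem 3.** *Let $\rho\in\mathcal P_2$ and $\eta\in(0,1)$. Suppose $q=C/(\eta\sqrt\lambda)\le1$, and define*
$$\Delta_j=3L\,2^{-j}q^{2^j-1},\qquad \sigma_j=4\Delta_{j-1}/\sqrt\lambda.$$
*If $\hat a_0,\hat D_{\sigma_1},\dots,\hat D_{\sigma_N}$ are $\varepsilon$-accurate and $\Delta_{N-1}\ge\varepsilon^{c_0}$, then $\operatorname{dist}(\hat a_N,M)\le\Delta_N$ with probability at least $1-\eta$. Here $C$, $c_0$ and the threshold on $\varepsilon$ depend only on $k$ and $L$.*

For fixed $N$ and $\eta$, running $N+2$ steps gives error $O(\lambda^{-(2^{N+1}-1/2)})$. This is smaller than the best $N$-level guarantee, which has order $\lambda^{-(2^{N+1}-2)}$.

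The noise in (5.1) cannot simply be removed. For a uniform circle, the noiseless iteration stays at the centre even with exact denoisers.

## 6 Related Work

**Lower bounds for score-based sampling.** The closest work is Xun and Price (2026). They show that, within a polynomial query budget, sampling certain high-dimensional mixtures requires $\widetilde\Omega(\sqrt d)$ distinct levels. A matching query upper bound appears in arXiv:2612.31494. We share with Xun and Price the idea that a hidden feature is visible only in a window of levels. Our bound holds in fixed dimension, for connected smooth supports, and with no query budget.

Proposition K.2 of arXiv:2612.27482 shows that too few predetermined levels can prevent sampling, by concentrating an integrated error budget on those levels. Our networks are accurate at every level. Giapitzakis et al. (2026) study how well approximate scores determine a law that satisfies a Poincaré inequality.

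**Denoising and geometry.** Permenter and Yuan (2024) analyse denoising as approximate projection. Alieva et al. (2026) prove geometric convergence to a manifold along a geometric schedule, under a relative error condition on the score. Li et al. (2025) show that learning the support tolerates larger score errors than learning the density, with errors bounded uniformly on a fixed neighbourhood of the manifold. We assume only the average accuracy measured by the training loss, and determine its value as a function of the number of levels.

**Sources of the proof techniques.** Scores are known to be insensitive to well-separated components (Song and Ermon, 2019; Wenliang and Kanagawa, 2020). Koehler et al. (2023) relate this to isoperimetry. Genovese et al. (2012) use oscillating manifolds and band-limited kernels in Gaussian deconvolution. Their two hard manifolds intersect, whereas we need many disjoint strands at nested scales. Local polynomial approximation of manifolds appears in Aamari and Levrard (2019), and covering of secant directions in Baraniuk and Wakin (2009).

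## 7 Discussion

**What the bounds describe.** The lower bound is a worst case over networks with a given loss. A particular architecture may extrapolate better, and the bound does not apply to a learner that consults demonstrations at inference. It is thus consistent with the experiments of Pan et al., and with their emphasis on inductive bias.

**Remaining gaps.** We have not optimized the exponent $c_0$ or the condition $d\ge2k+2$. The constants in Theorems 1 and 2 depend on $d$. We do not know an efficient procedure that attains either theorem, and we do not treat non-Gaussian training noise.

## Appendix A: The lower bound

### A.1 Formal statement

**Theorem 4.** *Let $d\ge2k+2$, $L\ge L_0(\beta,k)$, and let $K\ge2$ be an integer. There is $c\in(0,1)$ such that the following holds for small $\varepsilon$, with $c$ and the threshold also depending on $K$. For $N\ge1$, put*
$$r=(c/\lambda)^{E_N}\ \text{ if }\beta>1,\qquad r=\big(c/(N^2\lambda)\big)^N\ \text{ if }\beta=1,$$
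*and suppose $r^\beta\ge\varepsilon$. For every $N$-level procedure there are $\rho\in\mathcal P_\beta$, an exact regression output, and networks with*
$$\mathbb E|\hat D_\sigma(y)-D_\sigma(y)|^2\le\varepsilon^2\min(\sigma,1)^4\quad\text{for all }\sigma>0,\tag{A.1}$$
*such that $\mathbb P(\operatorname{dist}(\hat a,M)\le r^\beta)\le1/K$. The same statement holds for the event $W_1(\hat\rho,\rho)\le r$.*

By (A.1), the corresponding score, noise and velocity predictions also have $L^2$ error at most $2\varepsilon$. The bound therefore covers these parameterizations too.

### A.2 Construction

First take $k=1$ and $d=4$. Put $J=N+1$, $\Lambda=32\lambda$ and $\omega_1=1$, and define
$$A_j=\frac1{2j^2\omega_j^\beta},\qquad s_j=\frac{A_j}{2K},\qquad \omega_{j+1}=\Big\lceil\frac{9\Lambda}{s_j}\Big\rceil.$$
Let $\tau_j=s_j/(3\sqrt\Lambda)$ for $1\le j\le N$, with $\tau_0=\infty$ and $\tau_J=0$. These choices give
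$$\sum_jA_j\omega_j<1,\qquad A_{j+1}\le\frac{A_j}{2K},\qquad \tau_j\omega_{j+1}\ge3\sqrt\Lambda\quad(1\le j\le N).\tag{A.2}$$

Since $1/\omega_{j+1}\ge\omega_j^{-\beta}/(40K\Lambda j^2)$,
$$1/\omega_J\ge(40K\Lambda)^{-E_N}\prod_{j=1}^Nj^{-2\beta^{N-j}}.$$
The product is at least $e^{-CE_N}$ if $\beta>1$, and at least $N^{-2N}$ if $\beta=1$. So we may choose $c$ such that $r\le(40K^2)^{-N}/\omega_J$. Using $J^2\le4^N$ and $\varepsilon\le r\le\lambda^{-N}$, we get
$$s_J>2r^\beta,\qquad \frac1{K^2\omega_J}>2r,\qquad s_N\ge\tau_N\ge\frac1{\omega_J}\ge\varepsilon,\qquad N\le K^N\le\frac1\varepsilon.\tag{A.3}$$

Write $\mathbf e(\theta)=(\cos\theta,\sin\theta)$. For a string $v\in\{0,\dots,K-1\}^J$, let $\varphi_j=2\pi v_j/K$ and
$$h_v(\theta)=\sum_{j=1}^JA_j\,\mathbf e(\omega_j\theta+\varphi_j).$$
Let $\rho_v$ be the law of $(\mathbf e(\theta),h_v(\theta))\in\mathbb R^4$ when $\theta$ has density $\frac1{2\pi}\big(1+\frac12\cos(\omega_J\theta+\varphi_J)\big)$. Call its support $M_v$.

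Every $M_v$ lies in the ball of radius $2$. Every $\rho_v$ has mean $(0,0,A_J/4,0)$, by orthogonality of distinct frequencies.

The map $h_v$ is $1$-Lipschitz and has $C^\beta$ norm at most $2$. The parameterization of $M_v$ is thus bi-Lipschitz with absolute constants, which gives the mass bounds in Definition 2.1. Near an angle $\theta_0$, the curve is a graph over the coordinate $u=\sin(\theta-\theta_0)$. Multiplying the graphing function by a fixed smooth cutoff gives a chart with $C^\beta$ norm bounded in terms of $\beta$. Hence $\rho_v\in\mathcal P_\beta$ for $L\ge L_0$.

### A.3 Supporting lemmas

**Lemma A.1 (Strands are separated).** *If $v$ and $w$ first differ at digit $j$, then $\operatorname{dist}(M_v,M_w)\ge s_j$ and $W_1(\rho_v,\rho_w)\ge1/(K^2\omega_J)$.*

*Proof.* Distinct $K$-th roots of unity are at least $4/K$ apart. By (A.2),
$$|h_v(\theta)-h_w(\theta)|\ge\frac{4A_j}K-2\sum_{l>j}A_l\ge4s_j.$$
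Points of the two curves whose angles are at circular distance $t$ are therefore at least $\max(2t/\pi,\,4s_j-t)\ge s_j$ apart. For $j\le N$, this and (A.3) give the Wasserstein bound.

For $j=J$, test against $\cos(\omega_J\theta+2\pi v_J/K)/\omega_J$, which is a $\pi/2$-Lipschitz function of $\mathbf e(\theta)$. Its two expectations differ by
$$\frac{1-\cos(2\pi(v_J-w_J)/K)}{4\omega_J}\ge\frac2{K^2\omega_J}.\qquad\square$$

At a given level $\sigma$, write $p_v$ and $D_v$ for the noised density and the denoiser of $\rho_v$.

**Lemma A.2 (High noise hides later digits).** *Let $1\le j\le N$ and $\sigma>\tau_j$. If $v$ and $w$ agree in their first $j$ digits, then*
$$\|p_v-p_w\|_1+\int p_v|D_v-D_w|\le C\varepsilon^{15}.$$

*Proof.* Let $\gamma_\sigma$ be the density of $\mathrm N(0,\sigma^2I)$. Let $f$ be measurable with $|f|\le1$, and let $\ell$ be the constant $1$ or a coordinate function. The function $\Phi=\ell\cdot(f*\gamma_\sigma)$ extends to an entire function on $\mathbb C^4$, with
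$$|\Phi(x+iy)|\le(1+|x|+|y|)\,e^{|y|^2/2\sigma^2}.$$
Define
$$G(\theta,\psi_1,\dots,\psi_J)=\big(1+\tfrac12\cos\psi_J\big)\,\Phi\Big(\mathbf e(\theta),\sum_{n=1}^JA_n\mathbf e(\psi_n)\Big).$$
Let $I_l$ be the mean of $G$ when $\theta$ is uniform, $\psi_n=\omega_n\theta+\varphi_n$ for $n\le l$, and the remaining angles are independent and uniform. Then $I_J=\int\Phi\,d\rho_v$, while $I_j$ depends only on the first $j$ digits.

We bound $I_l-I_{l-1}$ for $l>j$. Fix $\psi_{l+1},\dots,\psi_J$, and substitute $\psi_n=\omega_n\theta+\varphi_n$ for $n<l$. This leaves a smooth periodic function $H(\theta,\psi_l)$, whose weight factor does not involve $\theta$.

Put $\zeta=\Lambda/\omega_l$, so that $\zeta\le1/\omega_{l-1}$. On the strip $|\operatorname{Im}\theta|\le\zeta$, the argument of $\Phi$ has real part of norm at most $4$. Its imaginary part has norm at most
$$\sinh\zeta+\sum_{n<l}A_n\sinh(\omega_n\zeta)\le3\zeta.$$
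By (A.2), $\sigma\omega_l\ge3\sqrt\Lambda$, so $|H|\le12e^{\Lambda/2}$ on the strip. Shifting the contour in $\theta$ bounds the Fourier coefficients by $|\hat H(m,n)|\le12e^{\Lambda/2-|m|\zeta}$. Therefore
$$\Big|\frac1{2\pi}\int_0^{2\pi}H(\theta,\omega_l\theta+\varphi_l)\,d\theta-\hat H(0,0)\Big|\le\sum_{n\ne0}|\hat H(-n\omega_l,n)|\le48e^{-\Lambda/2}.$$
Averaging over the fixed angles gives $|I_l-I_{l-1}|\le48\varepsilon^{16}$. Summing over $l$ and using (A.3) gives $|\int\Phi\,d(\rho_v-\rho_w)|\le96\varepsilon^{15}$.

Taking the supremum over $f$ bounds both $\|p_v-p_w\|_1$ and $\|p_vD_v-p_wD_w\|_1$ by $C\varepsilon^{15}$. Finally,
$$p_v|D_v-D_w|\le|p_vD_v-p_wD_w|+2|p_v-p_w|.\qquad\square$$

### A.4 Proof of Theorem 4

**The networks.** Let the expert be $\rho_v$. Given $\sigma$, take the $j$ with $\tau_j<\sigma\le\tau_{j-1}$. Let $S$ be the set of strings $(u_1,\dots,u_{j-1},v_j,0,\dots,0)$ with the $u_i$ arbitrary, and define
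$$\hat D_\sigma=\frac{\sum_{w\in S}p_wD_w}{\sum_{w\in S}p_w}.$$
This is the exact denoiser of a mixture of strands. It depends on $v$ only through $v_j$.

**Accuracy.** Let $\bar v\in S$ agree with $v$ in the first $j$ digits. If $j=1$, then $\hat D_\sigma=D_{\bar v}$. If $j\ge2$, every other strand in $S$ is at least $s_{j-1}$ from $M_{\bar v}$. In $\mathbb R^4$ we have $\mathbb P(|z|\ge x)\le4e^{-x^2/4}$, so
$$\int p_{\bar v}|\hat D_\sigma-D_{\bar v}|\le4\sum_{w\in S\setminus\{\bar v\}}\int\min(p_{\bar v},p_w)\le32K^Ne^{-2t},\qquad t=\frac{s_{j-1}^2}{32\sigma^2}.$$
Here $\sigma\le1$ and $t\ge9\lambda$. Using $e^{-2t}\le2\varepsilon^9/t^2$ and (A.3), the right side is at most $C\varepsilon^4\sigma^4$.

If $j=J$, then $\bar v=v$. Otherwise $\sigma>\tau_N\ge\varepsilon$, and Lemma A.2 lets us replace $\bar v$ by $v$ at a cost of $C\varepsilon^{15}$. In every case,
$$\int p_v|\hat D_\sigma-D_v|\le C\varepsilon^4\min(\sigma,1)^4.$$
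Since $|\hat D_\sigma-D_v|\le4$, (A.1) follows.

**Counting.** Fix the procedure's random seed. The regression output does not depend on $v$, and each chosen level has at most $K$ possible answers. So the procedure has at most $K^N$ possible outputs. By Lemma A.1 and (A.3), each output succeeds for at most one of the $K^{N+1}$ strings. Averaging over the seed and a uniform $v$ gives a string with success probability at most $1/K$.

**General $k$ and $d$.** Multiply each $\rho_v$ by the uniform law on $(S^1)^{k-1}\times\{0\}\subset\mathbb R^{d-4}$, and use the exact denoiser in these coordinates. The products lie in $\mathcal P_\beta$ for $L\ge L_0(\beta,k)$. The errors and separations are unchanged. $\square$

## Appendix B: The upper bound

### B.1 Formal statement

**Theorem 5.** *For every $N\ge1$ there is a fixed schedule of $N$ levels with the following property. If the same networks are $\varepsilon$-accurate at these levels for both $\rho,\rho'\in\mathcal P_\beta$, with supports $M,M'$, then*
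$$d_H(M,M')\le\max\{(C/\lambda)^{\beta E_N},\varepsilon^{c_0}\},\qquad W_1(\rho,\rho')\le\max\{(C/\lambda)^{E_N},\varepsilon^{c_0}\}.$$

A procedure attains these bounds by returning any $\rho'\in\mathcal P_\beta$ for which its networks are accurate, together with any point of $M'$. Combined with Theorem 4 for $K=3$, this proves Theorem 1.

### B.2 Supporting lemmas

**Lemma B.1 (A local equation).** *Place the origin at $x\in M$, with chart $(T,g)$. Let $g_m$ be the Taylor polynomial of $g$ at $0$ of degree $m=\lceil\beta\rceil-1$. Write $a=a_T+a_\perp$ and set $Q(a)=a_\perp-g_m(a_T)$. With constants depending only on $\beta$ and $L$,*
$$|Q(a)|\le C|a|^\beta\ \text{ for }a\in M,\qquad \operatorname{dist}(b,M)\le|Q(b)|+C|b|^\beta\ \text{ for }|b|\le c.$$

*Proof.* The first bound is Taylor's theorem if $|a|<1/L$. Otherwise it follows from $|a|\le2L$. For the second, compare $b$ with $b_T+g(b_T)$, which lies in $M$ when $(1+L)|b|<1/L$. $\square$

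In the rest of this subsection, assume that
$$d_H(M,M')\le\Delta,\qquad \varepsilon^{c_0}\le\Delta\le2L,\qquad \sigma=\frac{4\Delta}{\sqrt\lambda},\qquad r=\frac{32\Delta}\lambda.$$
Assume also that one network is $\varepsilon$-accurate at level $\sigma$ for both experts. Call their noised densities $p$ and $p'$. The constant $c_0$ is chosen small in terms of $d$ and $\beta$.

**Lemma B.2 (Overlap forces agreement).** $\|p-p'\|_1\le C\varepsilon^{1/64}$.

*Proof.* Take a maximal $\Delta$-separated set $x_1,\dots,x_n$ in $M$, so $n\le C\Delta^{-d}$. Let $V=\bigcup_iB(x_i,3\Delta)$. This set contains the $\Delta$-neighbourhoods of both supports. Hence both densities give $V^c$ mass at most
$$\mathbb P(|z|\ge\sqrt\lambda/4)\le2^{d/2}\varepsilon^{1/64}.$$
Every point of $V$ is within $4\Delta$ of both supports. The lower mass bound at radius $\sigma\le\min(\Delta,1)$ gives
$$p,\,p'\ge c\,\sigma^{k-d}e^{-25\Delta^2/2\sigma^2}\ge c\,\varepsilon^{25/32}\quad\text{on }V.$$
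Put $\phi=\log(p/p')$. By (2.1) and the accuracy of the shared network,
$$G:=\|\nabla\phi\|_{L^2(V)}\le C\sigma^{-2}\varepsilon^{1/2}.$$

Let $\phi_i$ be the average of $\phi$ on $B(x_i,3\Delta)$. The Poincaré inequality for a ball gives $\|\phi-\phi_i\|_{L^2(B(x_i,3\Delta))}\le C\Delta G$. If $|x_i-x_j|<2\Delta$, both balls contain $B(x_i,\Delta)$, so $|\phi_i-\phi_j|\le C\Delta^{1-d/2}G$. Such pairs form a connected graph because $M$ is connected. Thus
$$\|\phi-\phi_1\|_{L^2(V)}\le Cn^{3/2}\Delta G\le\sigma^d\varepsilon^{1/4},$$
where the last step uses that $c_0$ is small.

Exchanging $p$ and $p'$ if necessary, assume $\kappa=e^{\phi_1}\le1$. Since $p,p'\le\sigma^{-d}$, we have $|p-\kappa p'|\le\sigma^{-d}|\phi-\phi_1|$. Integrate this over the bounded set $V$ and add the two tails to get $\|p-\kappa p'\|_1\le C\varepsilon^{1/64}$. The claim follows because $1-\kappa\le\|p-\kappa p'\|_1$. $\square$

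Call $F$ *band-limited* if $F(a)=\int_{|\xi|\le1/r}e^{i\langle\xi,a\rangle}u(\xi)\,d\xi$, and write $\|F\|_A=\|u\|_1$. The norm $\|\cdot\|_A$ is submultiplicative and invariant under translations and dilations. Undoing the Gaussian convolution at these frequencies costs a factor of at most $e^{\sigma^2/2r^2}=\varepsilon^{-1/128}$. So for band-limited $F$ and small $c_0$,
$$\Big|\int F\,d(\rho-\rho')\Big|\le C\varepsilon^{1/128}\|F\|_A\le r^{d+2\beta+1}\|F\|_A.\tag{B.1}$$

Let $\Psi$ be the square of the characteristic function of a fixed smooth even density supported in $B(0,1/2)$. It is a Schwartz function with frequencies in the unit ball. It satisfies $0\le\Psi\le1$ and $\|\Psi\|_A=1$, and $\Psi\ge1/2$ on $B(0,1)$.

**Lemma B.3 (One level of refinement).** $W_1(\rho,\rho')\le Cr$ *and* $d_H(M,M')\le Cr^\beta$.

*Proof.* **Wasserstein distance.** It suffices to test $1$-Lipschitz functions $f$ that vanish outside $B(0,2L)$. Convolve $f$ with the probability density proportional to $\Psi(\cdot/r)$. This changes $f$ by at most $Cr$ and gives a band-limited function of norm at most $Cr^{-d}$. Now apply (B.1).

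**The supports are within $O(r)$.** Place the origin at any point of $M$. The lower mass bound and (B.1) give $\int\Psi(a/r)\,d\rho'\ge r^k/(4L)$. Also $\rho'(B(0,s))\le Cs^k$ for every $s>0$. Summing over dyadic shells, the region $|a|\ge Rr$ contributes at most $Cr^k/R$ to the integral. So $M'$ meets $B(0,Rr)$ for a large constant $R$. By symmetry, $d_H(M,M')\le Rr$.

**The local equation nearly holds on $M'$.** Fix $x'\in M'$, and place the origin at a point of $M$ within $Rr$ of it. With $Q$ from Lemma B.1, set
$$F(a)=\Psi\Big(\frac a{(R+1)r}\Big)|Q(a)|^2.$$
Multiplication by a polynomial does not enlarge the set of frequencies, so $F$ is band-limited. After dilation, $F$ is $\Psi$ times a polynomial of bounded degree and coefficients, so $\|F\|_A\le C$. Lemma B.1 and a sum over shells give $\int F\,d\rho\le Cr^{k+2\beta}$. By (B.1),
$$\int_{B(x',r)}|Q|^2\,d\rho'\le Cr^{k+2\beta}.\tag{B.2}$$

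**From the average to the point $x'$.** Let $X(u)=x'+u+g'(u)$, where $g'$ is the chart of $M'$ at $x'$. The map $Q\circ X$ has bounded $C^\beta$ norm on the unit ball. Its Taylor polynomial $P$ of degree $m$ therefore satisfies $|Q(X(u))-P(u)|\le C|u|^\beta$.

Put $t=r/(4+4L)$, and let $S=\max_{|u|\le t}|P(u)|$ be attained at $u_*$. By equivalence of norms on polynomials of degree $m$, $|\nabla P|\le CS/t$ on $B(0,2t)$. Hence $|P|\ge S/2$ on $B(u_*,ct)$.

The set $M'\cap B(X(u_*),ct)$ lies in $B(x',r)$ and has $\rho'$-mass at least $cr^k$. Its points have the form $X(u)$ with $|u-u_*|<ct$, so $|Q|\ge S/2-Cr^\beta$ on it. By (B.2), $S\le Cr^\beta$. Thus $|Q(x')|=|P(0)|\le Cr^\beta$, and Lemma B.1 gives $\operatorname{dist}(x',M)\le Cr^\beta$. Exchange the experts to finish. $\square$

### B.3 Proofs of Theorem 5 and Corollary 3.1

For a large constant $C_1$, set
$$\Delta_0=2L,\qquad \Delta_j=\max\{C_1(\Delta_{j-1}/\lambda)^\beta,\varepsilon^{c_0}\},\qquad \sigma_j=4\Delta_{j-1}/\sqrt\lambda.$$
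For small $\varepsilon$, the sequence $\Delta_j$ is nonincreasing. Lemma B.3 gives $d_H(M,M')\le\Delta_j$ by induction, and its last application gives $W_1(\rho,\rho')\le C\Delta_{N-1}/\lambda$. Until it reaches $\varepsilon^{c_0}$,
$$\Delta_j=(C_1^{1/\beta}/\lambda)^{\beta E_j}(2L)^{\beta^j}\le(C/\lambda)^{\beta E_j}\qquad(j\ge1).$$
Since $E_N=1+\beta E_{N-1}$, with $E_0=0$, Theorem 5 follows. $\square$

For the corollary, first let $\beta>1$. Theorem 5 gives $\mathrm{Adh}_N\le\delta$ when $\beta E_N\log(\lambda/C)\ge\log(1/\delta)$. Theorem 4 gives $\mathrm{Adh}_N>\delta$ when $\beta E_N\log(\lambda/c)<\log(1/\delta)$. The claim follows from $E_N\asymp\beta^N$.

For $\beta=1$, Theorem 5 shows that $N\ge2\log(1/\delta)/\log\lambda$ suffices. If $N\le\log(1/\delta)/(4\log\lambda)$, then $N\le\lambda$, and Theorem 4 applies with $r>\lambda^{-4N}\ge\delta$. $\square$

## Appendix C: Proof of Theorem 2

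Choose any $\rho'\in\mathcal P_{\rm an}$ for which the network is accurate, and output any $x'\in M'$. Section B.2 applies with $\Delta=2L$ and $r=64L/\lambda$. By Lemma B.3, we can place the origin at a point of $M$ within $Cr$ of $x'$.

Let $n=\lfloor\lambda\rfloor$ and $m=\lfloor\alpha\lambda\rfloor$, where $\alpha\le1/4$ is a small constant. Define $Q$ as in Lemma B.1, now with Taylor degree $m$. The derivative bounds on $g$ give three facts:

- $|Q|\le2^{-m}$ on $M\cap B(0,1/(2L))$.
- $Q$ is $C$-Lipschitz on $B(0,1/(2L))$.
- The absolute values of the coefficients of $|Q|^2$ sum to at most $C^m$.

The function $F(a)=\Psi(a/(64L))^n|Q(a)|^2$ is band-limited, because $n/(64L)\le1/r$. Expand $|Q|^2$ into monomials. Each term of $F$ is a coefficient times a product of $n$ factors. At most $2m$ of these have the form $a_i\Psi(a/(64L))$, and the others have norm $1$. Hence $\|F\|_A\le C^m$.

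Outside $B(0,1/(2L))$ we have $\Psi(a/(64L))\le e^{-c}$, since $\Psi$ is the characteristic function of a density. So (B.1) gives, for $\alpha$ small enough,
$$\int F\,d\rho'\le4^{-m}+C^m\big(e^{-cn}+\varepsilon^{1/128}\big)\le\varepsilon^{c'}.$$

On $B(x',r)$ we have $\Psi(a/(64L))^n\ge(1-C/\lambda^2)^n\ge1/2$. Put $t=|Q(x')|$, which is at most $Cr$. Then $|Q|\ge t/2$ on $B(x',ct)\subset B(x',r)$, so the lower mass bound gives $ct^{k+2}\le\varepsilon^{c'}$. Comparing $x'$ with $x'_T+g(x'_T)\in M$ yields
$$\operatorname{dist}(x',M)\le t+2^{-m}\le\varepsilon^{c''}.\qquad\square$$

## Appendix D: Analysis of the iteration

In this appendix $\beta=2$ and $c_0=1/(16k)$. Constants depend only on $k$ and $L$.

### D.1 Supporting lemmas

**Lemma D.1.** *Place the origin at a point of $M$, and let $W(z)=\sup_{a\in M\setminus\{0\}}|\langle z,a\rangle|/|a|$. Then $\mathbb EW^2\le C$.*

*Proof.* Let $t<1/L$. If $|a|\le t$, the direction $a/|a|$ is within $Lt$ of the tangent space, which has dimension $k$. By the lower mass bound, the rest of $M$ has a $t^2$-net of size at most $Ct^{-2k}$. This gives a $2t$-net of the remaining directions.

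The set of directions $\pm a/|a|$ thus has covering numbers $\mathcal N(t)\le(C/t)^{2k}$. Dudley's bound $\mathbb EW\le C\int_0^2\sqrt{\log\mathcal N(t)}\,dt$ gives $\mathbb EW\le C$. Since $W$ is $1$-Lipschitz, the Gaussian Poincaré inequality gives $\operatorname{Var}W\le1$. $\square$

**Lemma D.2.** *If a law on $M$ has mean $\bar a$ and $V=\mathbb E|a-\bar a|^2$, then $\operatorname{dist}(\bar a,M)\le CV$.*

*Proof.* Place the origin at a point of $M$ nearest to $\bar a$. Then $|\bar a|^2\le V$ and $\mathbb E|a|^2\le2V$. The map $Q$ of Lemma B.1 is affine, so $|Q(\bar a)|=|\mathbb EQ(a)|\le CV$. If $\sqrt V\le c$, apply the second bound of that lemma. Otherwise $\operatorname{dist}(\bar a,M)\le\sqrt V\le V/c$. $\square$

**Lemma D.3.** *Suppose $\operatorname{dist}(b,M)\le\Delta$ and $\varepsilon^{c_0}\le\Delta\le3L$. If $\hat D_\sigma$ is $\varepsilon$-accurate at $\sigma=4\Delta/\sqrt\lambda$, then*
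$$\mathbb E\operatorname{dist}\big(\hat D_\sigma(b+\sigma z),M\big)\le C_2\Delta^2/\sqrt\lambda.$$

*Proof.* Place the origin at a point of $M$ with $|b|\le\Delta$, and put $y=b+\sigma z$. The mass $\mu=\rho(B(0,\Delta))$ satisfies $\mu\ge c\Delta^k\ge\varepsilon^{1/8}$.

**Network error.** Let $f_a$ be the density of $\mathrm N(a,\sigma^2I)$, so that $\int f_b^2/f_a=e^{|a-b|^2/\sigma^2}$. Restrict the mixture $p_\sigma$ to $|a|<\Delta$ and apply Jensen's inequality. This gives
$$\int f_b^2/p_\sigma\le\mu^{-1}e^{4\Delta^2/\sigma^2}\le\varepsilon^{-3/8}.$$
By Cauchy–Schwarz, $\mathbb E|\hat D_\sigma(y)-D_\sigma(y)|\le\varepsilon^{13/16}\le\Delta^2/\sqrt\lambda$.

**Posterior variance.** The posterior at $y$ is proportional to $\exp\big((\langle y,a\rangle-|a|^2/2)/\sigma^2\big)\rho(da)$. On $M$ we have $|\langle y,a\rangle|\le R|a|$, where $R=\Delta+\sigma W(z)$. The normalizing constant is therefore at least $\mu e^{-3R^2/2\sigma^2}$. For $|a|\ge4R$, the product of $|a|$ and the weight is at most $|a|e^{-|a|^2/4\sigma^2}\le4Re^{-4R^2/\sigma^2}$. As $R^2/\sigma^2\ge\lambda/16$,
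$$\mathbb E\big[\,|a|\,\big|\,y\big]\le4R\big(1+\mu^{-1}e^{-5R^2/2\sigma^2}\big)\le8R.$$
Hence $\langle z,D_\sigma(y)\rangle\le8WR$. Gaussian integration by parts, (2.1) and Lemma D.1 now give
$$\mathbb E\operatorname{tr}\operatorname{Cov}(a\mid y)=\sigma\,\mathbb E\langle z,D_\sigma(y)\rangle\le8\sigma\,\mathbb E[W(\Delta+\sigma W)]\le C\sigma\Delta.$$
Apply Lemma D.2 to the posterior and add the network error. $\square$

### D.2 Proof of Theorem 3

Initially $\operatorname{dist}(\hat a_0,M)\le2L+\varepsilon\le\Delta_0$. Suppose $\operatorname{dist}(\hat a_{j-1},M)\le\Delta_{j-1}$. By Lemma D.3 and Markov's inequality, the conditional probability that $\operatorname{dist}(\hat a_j,M)>\Delta_j$ is at most
$$\frac{C_2\Delta_{j-1}^2}{\sqrt\lambda\,\Delta_j}=\frac{12C_2L\,2^{-j}}{q\sqrt\lambda}=\eta\,2^{-j},$$
on taking $C=12C_2L$ in the definition of $q$. Summing over $j\le N$ completes the proof. $\square$
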